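\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vect}[1]{\boldsymbol{#1}}

\begin{document}

\title{Truncation error of the adaptive power series expansion: A short proof of the degree selection rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the accuracy guarantee of the adaptive power series expansion (APSE) algorithm of Zhang, Zhang, Siegwart and Chung. APSE computes the probability that two robots with Gaussian relative position in the plane are within range of each other. Its main theorem assumes that both covariance eigenvalues exceed $1/2$, and gives three conditions on the summation degree that bring the truncation error below a prescribed threshold. The conditions involve a constant $D\ge1$ bounding the absolute values of the weights in the coefficient recursion. We prove this theorem in a few lines from the recursion, using only Bernoulli's inequality, the bound $n^n/n!\le e^n$ and a geometric series. The proof also shows that the first condition is unnecessary and that the guaranteed error can be divided by $e^{D-1}$.
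\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{planner} for cooperative localization has to estimate which range measurements will be available in the future. For Gaussian beliefs and a disk sensing model, the probability of one such measurement is a value of the distribution function of a Gaussian quadratic form. Zhang, Zhang, Siegwart and Chung \cite{zhang} evaluate it by truncating a classical power series. Their main result \cite[Theorem~1]{zhang} is an explicit rule for the number of terms.

The proof in \cite{zhang} introduces four auxiliary sequences and rests on three corollaries, each with its own appendix. It goes on to compare the tail with $\sum 1/w^2$ and to estimate a central binomial coefficient.

The \textbf{key observation} of this note is that a crude bound on the coefficients is enough, provided it has the right form. The partial sums of their absolute values grow by a factor of at most $(1+1/n)^D$ at step $n$, so the coefficient of $y^n/n!$ has absolute value at most $c_0n^D$. The factor $n^D$ is then absorbed by the identity
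\[
n^Dy^n=y^D\,(y/n)^{n-D}\,n^n .
\]
This produces the factor $y^D$ in the selection rule and leaves a geometric tail. Our contributions are:

1) A short, self-contained proof of \cite[Theorem~1]{zhang}, with $D$ as it is defined before that theorem and used in its proof (see Section~\ref{sec:problem}).

2) A stronger conclusion from the same argument. The error is bounded in absolute value, the bound is smaller by the factor $e^{D-1}$, and one condition on the degree is removed.

\section{Related Work}

Three lines of earlier work bear on the result.

\textbf{Series for Quadratic Forms:} The noncentral power series is given by Kotz, Johnson and Boyd \cite{kotz} and treated in \cite[Section~4.2]{mathai}; see \cite{ahmed} for a recent survey. The classical way to bound its tail is to obtain the generating function of the coefficients from a Laplace transform and apply Cauchy's inequality on a circle. Thomas, Mastrogiovanni and Baglietto \cite{thomas} use this method for robot collision probabilities. It works for every positive definite covariance, but its bound is expressed through a free radius and a maximum modulus, and it does not state the rule of \cite{zhang}. Serra \emph{et al.} \cite{serra} give truncation bounds for a different series, with positive terms, for the same planar integral.

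\textbf{Adaptive Degree Selection:} The only earlier proof of the rule that we know is the one in \cite{zhang}. We keep two of its ideas: bounding all weights of the recursion by one constant, and combining $n!\ge(n/e)^n$ with the threshold $e^2y$.

\textbf{Recursive Inequalities:} Passing to partial sums is the standard way to prove discrete Gronwall inequalities; see \cite{jones} for such inequalities. That device is not ours. What we add is its use to obtain the pure power $n^D$, together with the termwise estimate that this power allows.

\section{Preliminaries and Problem Formulation}

\subsection{Notations and the Series}

Write $\mathbb N^+=\{1,2,\dots\}$. Let $\vect X\sim\mathcal N_2(\vect\mu,\vect\Sigma)$, with $\vect\Sigma$ positive definite, be the relative position of two robots, and let $y>0$ be the squared sensing range. Choose an orthogonal matrix $\vect P$ with $\vect P^T\vect\Sigma\vect P=\operatorname{diag}(\lambda_1,\lambda_2)$, and put $\vect b=\vect P^T\vect\Sigma^{-1/2}\vect\mu$. Define
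\begin{align}
d_w&=\frac12\sum_{j=1}^2(1-wb_j^2)(2\lambda_j)^{-w},\quad w\ge1,\label{eq:d}\\
c_0&=\frac{e^{-(b_1^2+b_2^2)/2}}{2\sqrt{\lambda_1\lambda_2}},\label{eq:c0}\\
c_w&=\frac1w\sum_{r=0}^{w-1}d_{w-r}c_r,\quad w\ge1.\label{eq:c}
\end{align}

\begin{lemma}[{\cite{kotz}, \cite[Section~4.2]{mathai}}]\label{lem:series}
For every $y>0$, the connection probability $F_2=\Pr\{\|\vect X\|^2\le y\}$ satisfies
\[
F_2=\sum_{w=0}^\infty(-1)^wc_w\frac{y^{w+1}}{(w+1)!}.
\]
\end{lemma}

As in \cite{zhang}, the truncation error at degree $w_m\in\mathbb N^+$ is defined as the tail
\begin{equation}\label{eq:tail}
\Delta F_2=\sum_{w=w_m}^\infty(-1)^wc_w\frac{y^{w+1}}{(w+1)!}.
\end{equation}
Lemma~\ref{lem:series} explains why this tail matters. It plays no part in bounding it.

\subsection{Problem Formulation}\label{sec:problem}

If $2\lambda_j>1$ for $j=1,2$, then $d_w\to0$ by \eqref{eq:d}. Hence there is a constant $D\ge1$ such that
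\begin{equation}\label{eq:D}
|d_w|\le D\quad\text{for all }w\in\mathbb N^+ .
\end{equation}
The statement to be proved is the following.

\smallskip
\noindent\textbf{Degree selection rule} \cite[Theorem~1]{zhang}\textbf{:} Suppose $2\lambda_j>1$ for $j=1,2$. Let $D$ be a positive integer satisfying \eqref{eq:D}, and let $\delta f>0$. Then $\Delta F_2<\delta f$ whenever
\begin{subequations}\label{eq:rule}
\begin{align}
w_m&\ge\frac1{b_j^2}+\frac1{2\lambda_j-1},\quad j=1,2,\label{eq:ruleA}\\
w_m&\ge e^2y+D,\label{eq:ruleB}\\
w_m&\ge3D-\ln\Bigl(\frac{\delta f}{c_0y^D}\Bigr)-1.\label{eq:ruleC}
\end{align}
\end{subequations}

The printed statement in \cite{zhang} differs from this in two places, both evidently misprints.

1) It has $\vect\Sigma^{1/2}$ instead of $\vect\Sigma^{-1/2}$ in the definition of $\vect b$. Our proof holds for every $\vect b\in\mathbb R^2$, so it covers both.

2) It has $d_w\le D\le d_w+1$, with $w$ unspecified. The definition that precedes the theorem, and that its proof uses, is $d^u\le D\le d^u+1$, where $|d_w|<d^u$ for all $w$. This implies \eqref{eq:D}. The printed inequality, imposed for all $w$, also implies \eqref{eq:D}, since it gives $0\le D-1\le d_w\le D$. Imposing it for just one $w$ would make the statement false, as the Appendix shows.

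\section{APSE: Bounding the Truncation Error}

\subsection{Stability Analysis}

The following theorem contains the degree selection rule.

\begin{theorem}\label{thm:main}
Let $\lambda_1,\lambda_2,y>0$ and $\vect b\in\mathbb R^2$, and let $D\ge1$ be a real number satisfying \eqref{eq:D}. For every integer $w_m\ge\max\{e^2y,D\}$,
\begin{equation}\label{eq:main}
|\Delta F_2|<c_0\,y^De^{2D-w_m}.
\end{equation}
In particular, if $\delta f>0$ and $w_m$ satisfies \eqref{eq:ruleB} and \eqref{eq:ruleC}, then $|\Delta F_2|<e^{1-D}\delta f\le\delta f$.
\end{theorem}

\begin{proof}
For $n\ge1$ put $s_n=|c_0|+\dots+|c_{n-1}|$. By \eqref{eq:c} and \eqref{eq:D} we have $|c_n|\le Ds_n/n$, so Bernoulli's inequality gives
\begin{equation}\label{eq:step}
s_{n+1}\le\Bigl(1+\frac Dn\Bigr)s_n\le\Bigl(\frac{n+1}{n}\Bigr)^{D}s_n .
\end{equation}
Since $s_1=c_0$, it follows that $|c_{n-1}|\le s_n\le c_0n^D$.

Let $n>w_m$. Then $y/n\le e^{-2}$ and $n-D\ge0$. Also $n^n/n!\le e^n$, because the left side is a term of the series for $e^n$. Therefore
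\begin{equation}\label{eq:term}
|c_{n-1}|\frac{y^n}{n!}\le c_0y^D\Bigl(\frac yn\Bigr)^{n-D}\frac{n^n}{n!}\le c_0y^De^{2D-n}.
\end{equation}
Summing over $n=w+1>w_m$ yields
\begin{equation}\label{eq:sum}
|\Delta F_2|\le\sum_{n>w_m}|c_{n-1}|\frac{y^n}{n!}\le\frac{c_0y^De^{2D-w_m}}{e-1},
\end{equation}
which proves \eqref{eq:main}. Finally, \eqref{eq:ruleB} implies $w_m\ge\max\{e^2y,D\}$, and \eqref{eq:ruleC} is equivalent to $c_0y^De^{2D-w_m}\le e^{1-D}\delta f$.
\end{proof}

\subsection{Selection of the Degree}

Under \eqref{eq:D} with $D\ge1$, Theorem~\ref{thm:main} shows that $|\Delta F_2|<\delta f$ as soon as
\begin{equation}\label{eq:newrule}
w_m\ge\max\Bigl\{e^2y,\;D,\;2D+\ln\frac{c_0y^D}{\delta f}\Bigr\}.
\end{equation}
This never asks for more terms than \eqref{eq:rule}. The absence of \eqref{eq:ruleA} matters when $\vect\mu$ is close to a principal axis of $\vect\Sigma$. That condition demands more than $10^6$ terms when $|b_j|=10^{-3}$, and it cannot be met when $b_j=0$.

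The finite sum computed in \cite{zhang} includes the term $w=w_m$, so its remainder starts one term later than \eqref{eq:tail}. Since \eqref{eq:sum} bounds the sum of absolute values, it covers that remainder too.

\section{Comparison of the Proofs}

Table~\ref{tab:compare} matches each part of the original proof with its replacement. None of the lemmas or corollaries of \cite{zhang} is used in proving Theorem~\ref{thm:main}, and there is no case distinction.

\begin{table}[htbp]
\centering
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{p{0.19\linewidth}p{0.43\linewidth}p{0.22\linewidth}}
\hline
Task & Proof in \cite{zhang} & This note\\
\hline
Bound $d_w$ & Corollary 1: sign, monotonicity and limit of $d_w$ & $d_w\to0$\\
Bound $c_w$ & Corollaries 2 and 3: sequences $\tilde d_w,\tilde c_w,e^D_w,\tilde e^D_w$, with cases $D=1$ and $D\ge2$ & Inequality \eqref{eq:step}\\
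Obtain the constants & Two-sided factorial bounds and a central binomial estimate & Inequality \eqref{eq:term}\\
Sum the tail & Comparison with $\sum1/w^2$ through the maximum of $(\ln w)/w$ & Geometric series \eqref{eq:sum}\\
\hline
\end{tabular}
\end{table}

A derivation of the rule by Cauchy's inequality, along the lines of \cite{kotz,thomas}, would still need a tail estimate such as \eqref{eq:term}--\eqref{eq:sum}. Before that, it would have to identify the generating function, establish a disk of convergence, bound the modulus in terms of $c_0$ and $D$, and choose a radius. The single line \eqref{eq:step} takes the place of these four steps.

\section{Conclusions and Future Works}

The degree selection rule of APSE follows from the bound $|c_{n-1}|\le c_0n^D$ and one termwise estimate. Two further conclusions can be drawn:

1) The assumption $2\lambda_j>1$ serves only to guarantee that a constant $D$ satisfying \eqref{eq:D} exists.

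2) Given such a $D\ge1$, the conditions \eqref{eq:rule} can be relaxed to \eqref{eq:newrule}.

Like the original theorem, Theorem~\ref{thm:main} concerns truncation in exact arithmetic. The round-off error discussed in \cite{zhang} needs a separate analysis.

\appendix

We show that the rule fails if \eqref{eq:D} is replaced by $d_w\le D\le d_w+1$ for a single index $w$, even the index that maximizes $d_w$. This example only justifies the reading in Section~\ref{sec:problem} and is not needed for Theorem~\ref{thm:main}.

For $t\ge1$ take $\vect\Sigma=\operatorname{diag}(t^3,1)$, $\vect P=\vect I$ and $\vect\mu=[t^{7/2},1/2]^T$. Then $\vect b=[t^2,1/2]^T$ and
\[
d_w=\frac12\Bigl[\frac{1-wt^4}{(2t^3)^w}+\frac{1-w/4}{2^w}\Bigr].
\]
Every $d_w$ is less than $1$, and $d_w\to0$ as $w\to\infty$. Moreover $d_2\to1/16$ as $t\to\infty$. So for large $t$ the sequence has a maximum in $(0,1)$, and $D=1$ satisfies $d_w\le D\le d_w+1$ at the maximizing index. With $y=e^{-2}$, $\delta f=c_0y$ and $w_m=5$, all the conditions \eqref{eq:rule} hold.

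Integrating the Gaussian density over the disk gives
\[
\frac{F_2}{c_0}=\frac1\pi\int_{\|\vect x\|\le1/e}\exp\Bigl(\sqrt t\,x_1+\frac{x_2}2-\frac{x_1^2}{2t^3}-\frac{x_2^2}2\Bigr)d\vect x .
\]
The part of the disk where $x_1\ge1/4$ contributes at least $\kappa e^{\sqrt t/4}$, with $\kappa>0$ independent of $t$. On the other hand, $d_1,\dots,d_4$ are $O(t)$, so \eqref{eq:c} gives $c_w/c_0=O(t^w)$ for $w\le4$. By Lemma~\ref{lem:series},
\[
\Delta F_2/c_0\ge\kappa e^{\sqrt t/4}-O(t^4)\longrightarrow\infty ,
\]
whereas $\delta f/c_0=e^{-2}$. Thus $\Delta F_2>\delta f$ for large $t$.

\end{document}
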